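# Equivalence and orthogonality of max-stable Brown–Resnick random fields over a fixed domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-domain inference for Gaussian random fields rests on knowing which laws are equivalent and which are orthogonal. We develop the corresponding theory for Brown–Resnick random fields whose variograms have a spectral density of polynomial decay. Two such fields are equivalent on a window exactly when their Gaussian generators are. They are orthogonal exactly when the generators are orthogonal on every subcube. In the remaining case they are neither, and what can be learned depends on the canonical tessellation. For instance, the range of a spherical variogram can be read off one realization if some cell contains two points at that distance, and essentially not otherwise. We then allow unknown margins and, for rough fields, determine all the resulting equivalences. No extremal coefficient remains consistently estimable. For generalized extreme value margins and a power variogram, neither the shape parameter nor any return level is estimable, but the sign of the shape parameter and the endpoint are. We estimate the endpoint from a Poisson sample of intensity $N$ at the rate $N^{1/2}$, with all five parameters unknown, and show that this rate is optimal.

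*AMS (2020):* 60G30, 60G70, 62M30, 62G32.

## 1 Introduction

When a random field is observed once, at more and more sites of a bounded window, some of its parameters may stay out of reach. If two parameter values give equivalent laws on the window, no estimator is consistent at both. A function of the parameters is called microergodic if any two laws under which it takes different values are orthogonal. Finding these functions is usually the first task of a fixed-domain theory.

Chenavier and Robert [5] began the fixed-domain study of likelihood methods for the planar Brown–Resnick field with semi-variogram $\sigma^2\|h\|^\alpha/2$. They obtain consistent composite likelihood estimators of either parameter when the other is known, with rate $N^{\alpha/4}$ for $\sigma$. They take the margins to be unit Fréchet. With replicated data this is only a normalization, because the margins can be fitted [17]. With one realization it is a real assumption.

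We therefore ask which Brown–Resnick fields, with which margins, can be told apart from a single realization on a bounded window. Before giving the answer we recall what is known for related models.

### 1.1 Microergodicity for Gaussian random fields

By the Feldman–Hájek theorem, two Gaussian laws are either equivalent or orthogonal. Criteria for stationary fields are given in [11, 21, 22]. Stein [22] discusses covariances which, like the spherical one, fail to be smooth away from the origin.

For the Matérn family in dimension $d\le3$, Zhang [24] showed that only one combination of variance and range is microergodic. Both parameters are microergodic for $d\ge5$ [1] and for $d=4$ [18]. A recent likelihood theory is developed in [20].

### 1.2 Transformed Gaussian fields and maxima of Gaussian fields

Chan and Wood [4] estimate the roughness of a Gaussian field observed through an unknown smooth transformation. For diffusions, the dependence of the volatility on the level is estimable at the parametric rate on a fixed interval [10]. Our endpoint estimator uses the same principle.

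For maxima of Gaussian processes, sums of powers of increments carry a bias driven by local times [19, 6]. This bias causes the slow rates in [5].

### 1.3 Absolute continuity for max-stable laws

A max-stable field is the upper envelope of a Poisson process of functions, called storms. Dombry and Eyi-Minko [8] computed the law of the storms that touch the envelope, and Dombry and Kabluchko [9] introduced the associated tessellation. We borrow from both the use of the Mecke formula. Densities in finite dimension are studied in [7].

Criteria for the absolute continuity of Poisson processes and of processes with independent increments are classical [3, 23]. They do not settle our question, since orthogonal Poisson processes can have equivalent envelopes. We know of no earlier equivalence criterion for max-stable fields on a continuum.

### 1.4 Contributions of the paper

The first contribution is a substitute for the Feldman–Hájek theorem. Theorem 1 gives necessary and sufficient conditions for equivalence and for orthogonality. These conditions are not complementary, and the theorem describes the intermediate case through the tessellation. Theorem 2 exhibits a parameter that one realization determines exactly, but only with a probability strictly between $0$ and $1$.

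The second contribution concerns unknown margins. Theorem 3 identifies all equivalences between rough fields with arbitrary continuous margins. Theorem 4 gives the microergodic parameters for generalized extreme value (GEV) margins, which may vary over space. The parameter $\sigma$ estimated in [5] is not among them. Theorem 5 gives the optimal rate for the endpoint of the marginal law.

Section 2 fixes the notation. Sections 3 and 4 treat known and unknown margins. The proofs are in the supplementary material, Sections A and B, and do not use the limit theorems of [5, 6].

## 2 Preliminaries

### 2.1 Brown–Resnick random fields and their cells

The window is $\mathbf C=[-1/2,1/2]^d$. Interiors and neighbourhoods of its subsets are taken relative to $\mathbf C$. The symbols $\sim$, $\ll$ and $\perp$ denote equivalence, absolute continuity and orthogonality.

Let $W$ be a centered Gaussian field on $\mathbb R^d$ with stationary increments, $W(0)=0$, and semi-variogram $\gamma(h)=\operatorname{Var}(W(h))/2$. We call $\gamma$ **regular with exponent** $s>d/2$ if
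$$\gamma(h)=\int(1-\cos(\omega\cdot h))\,F(d\omega),$$
where the symmetric measure $F$ integrates $1\wedge\|\omega\|^2$ and has, outside some ball, a density lying between two positive multiples of $\|\omega\|^{-2s}$. The field $W$ then has a continuous version. Matérn variograms are regular, and $\sigma^2\|h\|^\alpha/2$ with $0<\alpha<2$ is regular with $s=(d+\alpha)/2$.

Let $U_1>U_2>\cdots$ be a Poisson process with intensity $u^{-2}du$, and let $W_i$ be independent copies of $W$, independent of the $U_i$. The storms, their envelope and their cells are
$$Z_i=\log U_i+W_i-\gamma,\qquad M=\max_iZ_i,\qquad C_i=\{x\in\mathbf C:Z_i(x)=M(x)\}.$$
The Brown–Resnick field is $\eta=e^M$. It is stationary [13], and $M$ has standard Gumbel margins. We write $P_\gamma$ for the law of $M$ on the space $C(\mathbf C)$ of continuous functions.

The storms form a Poisson process on $C(\mathbf C)$ whose intensity $\Lambda_\gamma$ satisfies
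$$\Lambda_\gamma\{z:\max z\ge t\}=e^{-t}\,\mathbb E\,e^{\max_{\mathbf C}(W-\gamma)}<\infty .\tag{1}$$
Hence only finitely many cells are non-empty. Moreover, a storm that is strictly the largest at a point is strictly the largest near that point. For a closed set $S\subset\mathbf C^2$, define the event
$$\mathcal E(S)=\{C_i\times C_i\text{ meets }S\text{ for some }i\}.$$

### 2.2 Gaussian laws and singular pairs

For compact $A\subset\mathbf C$, let $G_{\gamma,A}$ be the law on $C(A)$ of $\zeta+W$, where $\zeta$ is an independent standard normal variable. Put $G_\gamma=G_{\gamma,\mathbf C}$.

We use the Feldman–Hájek theorem in the following form [2, 16]. Two centered Gaussian laws with covariances $k_1,k_2$ are equivalent if they have the same Cameron–Martin space $\mathcal H$, as a set, and $k_1-k_2\in\mathcal H\otimes\mathcal H$. Otherwise they are orthogonal. We also use two standard facts: shifts by elements of $\mathcal H$ preserve null sets, and the support of the law is the closure of $\mathcal H$.

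Let $H^s$ be the Sobolev space on $\mathbb R^d$, and let $\mathcal T=H^s\otimes H^s$. This is the space of functions $u$ on $\mathbb R^{2d}$ with
$$\iint(1+\|\omega\|^2)^s(1+\|\omega'\|^2)^s\,|\hat u(\omega,\omega')|^2\,d\omega\,d\omega'<\infty .$$
For a function $\Delta$ on $\mathbb R^d$, let $\operatorname{Sing}(\Delta)$ be the set of points of $\mathbf C^2$ that have no neighbourhood in $\mathbf C^2$ on which $(x,y)\mapsto\Delta(x-y)$ agrees with an element of $\mathcal T$. This set is closed, and we call its elements *singular pairs*. When $x$ and $y$ lie in the open cube, $(x,y)$ is singular exactly when $\Delta$ is not of class $H^{2s}$ near $x-y$ (Lemma 7).

## 3 Fields with known margins

### 3.1 Equivalence, orthogonality and the intermediate case

An index $j\in\{1,2\}$ refers to the model with semi-variogram $\gamma_j$.

**Theorem 1.** *Let $\gamma_1$ and $\gamma_2$ be regular.*

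*(i) $P_1\sim P_2$ if and only if $G_1\sim G_2$.*

*(ii) $P_1\perp P_2$ if and only if $G_{1,A}\perp G_{2,A}$ for every cube $A\subset\mathbf C$.*

*(iii) Suppose that $P_1$ and $P_2$ are not orthogonal. Then the two exponents agree. With $S=\operatorname{Sing}(\gamma_1-\gamma_2)$ and $S^*=S\cap\operatorname{Sing}(\gamma_1)$, we have in model 1*
$$\mathbb P\{M_1\in\cdot\,,\ \mathcal E(S)^c\}\ll P_2,\qquad \mathbb P\{M_1\in\cdot\,,\ \mathcal E(S^*)\}\perp P_2 .\tag{2}$$
*If $\gamma_2$ is smooth away from the origin, then $S^*=S$, and (2) is the Lebesgue decomposition of $P_1$ with respect to $P_2$.*

Equivalence thus depends on the generators over the whole window, and orthogonality depends only on their local behaviour. For Matérn variograms, the Gaussian results of Section 1.1 carry over unchanged.

The intermediate case arises when $\gamma_1-\gamma_2$ is singular only at non-zero lags. Such a singularity is a property of a single storm. It leaves a trace in $M$ only if one storm dominates at both ends of the lag.

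### 3.2 The range of a spherical variogram

Let $d=2$ and fix $\sigma>0$. For $0<R<1$, the spherical semi-variogram with range $R$ is
$$\gamma_R(h)=\frac{\sigma^2}{2}\Big(t-\frac{t^3}{3R^2}\Big),\qquad t=\|h\|\wedge R .$$
Let $\gamma_\infty(h)=\sigma^2\|h\|/2$. Let $\mathcal E_R$ be the event that some cell contains two points at distance exactly $R$, and write $\mathbb P_R$ for probability in the model $\gamma_R$.

**Theorem 2.** *(i) We have $0<\mathbb P_R(\mathcal E_R)<1$. This number is the mass of the singular part of $P_{\gamma_R}$ with respect to $P_{\gamma_\infty}$.*

*(ii) There is a universally measurable function $\widehat R$ such that, for every $R\in(0,1)$ and $\mathbb P_R$-almost surely, $\widehat R(M)=R$ on $\mathcal E_R$ and $\widehat R(M)=\infty$ on $\mathcal E_R^c$.*

*(iii) Every universally measurable function $\widetilde R$ satisfies $\mathbb P_R\{\widetilde R(M)=R,\ \mathcal E_R^c\}=0$ for all but countably many $R$.*

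The rule $\widehat R$ either returns the exact range or abstains. The countable exception in (iii) is unavoidable, since a constant guess is right for one value of $R$.

## 4 Fields with unknown margins

### 4.1 Arbitrary margins

We now observe $X=g(M)$, where $g:\mathbb R\to\mathbb R$ is continuous, strictly increasing and unknown. Call $\gamma$ *rough* if $\gamma(h)/\|h\|^2\to\infty$ as $h\to0$.

**Theorem 3.** *Let $\gamma_1,\gamma_2$ be regular and rough. The laws of $g_1(M_1)$ and $g_2(M_2)$ on $\mathbf C$ are equivalent if and only if there are $p>0$ and $c\in\mathbb R$ such that*
$$g_2(t)=g_1(pt+c)\ \text{ for all }t,\qquad\text{and}\qquad G_{\gamma_1}\sim G_{p^2\gamma_2}.$$
*Roughness is not needed for sufficiency.*

A change of margins can therefore hide any multiplicative constant in the variogram. As this constant varies, the extremal coefficient $2\Phi(\sqrt{\gamma(h)/2})$ at a lag $h\ne0$ sweeps the whole interval $(1,2)$. It has no consistent estimator, whatever the sampling design, provided the design is independent of the field. The same holds for rank-based procedures when the margins are known.

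### 4.2 Generalized extreme value margins

In the rest of this section, $d=2$ and $\gamma(h)=\sigma^2\|h\|^\alpha/2$ with $0<\alpha<2$. We observe $X(x)=g(x,M(x))$, where
$$g(x,t)=\mu(x)+\tau(x)\,\frac{e^{\xi(x)t}-1}{\xi(x)},$$
and the fraction is read as $t$ when $\xi(x)=0$. The location $\mu$, the scale $\tau>0$ and the shape $\xi$ are of class $C^2$ on an open set containing $\mathbf C$.

**Theorem 4.** *Two such models have equivalent laws on $\mathbf C$ if they share the number $\alpha$ and the two functions*
$$a=\sigma(\tau-\xi\mu),\qquad b=\sigma\xi$$
*on $\mathbf C$. Otherwise their laws are orthogonal.*

### 4.3 Estimation of the endpoint and discussion

Let $\mu,\tau,\xi$ be constant, and let all of $\theta=(\mu,\tau,\xi,\sigma,\alpha)$ be unknown. Define $\varrho>0$ and $\vartheta_0=\vartheta_0(\theta)\in(-\pi,\pi)$ by
$$(\tau-\xi\mu,\ \xi)=\varrho\,(\cos\vartheta_0,\ \sin\vartheta_0).$$
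Then $\xi$ has the sign of $\vartheta_0$. When $\xi\neq0$, the finite endpoint of the marginal law is $\mu-\tau/\xi=-\cot\vartheta_0$.

The sites form a Poisson process $\Pi_N$ of intensity $N$ on $\mathbf C$, independent of the field. Put $v_\vartheta(y)=\cos\vartheta+y\sin\vartheta$, and let $\phi_\vartheta$ be a primitive of $1/v_\vartheta$ on $\{v_\vartheta>0\}$. An angle $\vartheta\in(-\pi,\pi)$ is *admissible* if $v_\vartheta$ is positive at all observed values. The true angle is admissible, and $\phi_{\vartheta_0}(X)$ equals $\varrho M$ up to an additive constant.

We look for an angle that makes the local variability of $\phi_\vartheta(X)$ constant in space. For a square $B$ and a function $Y$, set
$$Q_B(Y)=\frac1{N|B|}\sum_{x\in\Pi_N\cap B}\ \sum_{y\in\Pi_N}w\big(\sqrt N(y-x)\big)\,\big(Y(y)-Y(x)\big)^2,$$
where $w(u)=16\,\mathbb I\{\|u\|\le1\}-\mathbb I\{\|u\|\le2\}$. This signed kernel plays the part of the higher-order increments of [12]. For $c>0$ and an integer $J\ge2$, put $B_J=[0,2^{-J})^2$ and
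$$D_N(\vartheta,c,J)=J+\sqrt N\sum_B|B|^2\,\big|c\,Q_B(\phi_\vartheta(X))-1\big| .$$
The sum runs over the dyadic squares $B\subset B_J$ with $|B|\ge1/N$. Let $(\widehat\vartheta_N,\widehat c,\widehat J)$ be a measurable choice, with admissible angle, at which $D_N$ is within $1$ of its infimum. The choice of $J$ is in the spirit of Lepski's method [15].

**Theorem 5.** *(i) For every $\theta$, we have $\widehat\vartheta_N-\vartheta_0=O_{\mathbb P}(N^{-1/2})$.*

*(ii) Let $\theta_N$ differ from $\theta$ only in $(\mu,\tau,\xi)$, and by $o(N^{-1/2})$. Then the total variation distance between the laws of the data under $\theta_N$ and under $\theta$ tends to $0$. Hence $\widehat\vartheta_N$ keeps its rate along all such sequences, and no estimator has a faster rate along all of them.*

We draw three conclusions from Theorems 4 and 5.

First, the consistency of the estimators of $\sigma$ in [5] depends on knowing the margins. For unit Fréchet margins, $\xi=1$ and $b=\sigma$. When the margins are fitted, the data determine the product $\sigma\xi$ but not its factors.

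Second, no return level is consistently estimable. Replacing $g(t)$ by $g(t+c)$ gives an equivalent GEV model and moves any given quantile to any interior point of the support. Nevertheless, comparing $\widehat\vartheta_N$ with $\pm N^{-1/4}$ identifies the Weibull, Gumbel or Fréchet type with probability tending to one. In the Weibull case the upper endpoint is estimated at the rate $N^{1/2}$, although the field stays at a positive distance from it.

Third, when the margins vary over space, the endpoint surface is microergodic. So is the shape surface, up to a single positive factor.

## 5 Conclusion

Brown–Resnick fields with regular variograms inherit equivalence from their Gaussian generators, but they do not inherit the Gaussian dichotomy. With unknown margins, one realization cannot determine the strength of extremal dependence. In the GEV model it does determine the type and the endpoint of the marginal law.

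Some points remain open. Theorem 1 gives the exact Lebesgue decomposition when $S=S^*$, and only bounds on the singular mass otherwise. We have not derived a limit law for $\widehat\vartheta_N$. Finally, the endpoint results extrapolate an exact GEV model beyond the observed range, and we have not studied misspecification or measurement error.

# Supplementary material

## A Proofs

By Lemma 6, $\Lambda_\gamma\sim G_\gamma$. Consequently, a property that holds $G_\gamma$-almost surely holds almost surely for every storm. A property that holds $G_\gamma^{\otimes2}$-almost surely holds almost surely for every pair of distinct storms. We use both facts throughout.

### A.1 Proof of Theorem 1

**Step 1. Local orthogonality.** Suppose that $G_{1,A}\perp G_{2,A}$ for every cube $A$. For $n\ge2$, let $A_n=[-1/n,1/n]^d$, and choose $E_n\subset C(A_n)$ that is full for $G_{1,A_n}$ and null for $G_{2,A_n}$. In both models $M=Z_1$ near the origin. The set of paths whose restriction to $A_n$ lies in $E_n$ for all large $n$ is therefore full for $P_1$ and null for $P_2$.

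In Steps 2 and 3 we assume instead that $G_{1,A}\sim G_{2,A}$ for some cube $A$. The Cameron–Martin spaces on $A$ then coincide, so the exponents agree by Lemma 6. By Lemma 7(b), $(x,x)\notin S$ when $x$ is the center of $A$. Since $\mathcal T$ is translation invariant, $S$ misses the whole diagonal.

**Step 2. The absolutely continuous part.** Let $E$ be a Borel set with $P_2(E)=0$. For $z=(z_1,\dots,z_n)$, write $\bar z=\max_iz_i$. By Lemma 8(a),
$$G_2^{\otimes n}\{\bar z\in E\}=0\qquad\text{for all }n.\tag{3}$$
The cells and $S$ are compact. So on $\mathcal E(S)^c$, each non-empty cell lies in the interior of a finite union $A$ of closed dyadic cubes such that $A\times A$ misses $S$. There are countably many such unions. By Lemma 8(a), it suffices to fix $n$ of them, $A_1,\dots,A_n$, and to show that $G_1^{\otimes n}(\mathcal A)=0$, where
$$\mathcal A=\{z:\ \bar z\in E,\ \ z_i<\bar z\text{ on }\mathbf C\setminus\operatorname{int}A_i\text{ for all }i\}.$$

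Draw $z$ from $G_1^{\otimes n}$. Given $z$, draw $z'_1,\dots,z'_n$ independently, where $z'_i$ has the law $G_2$ conditioned to equal $z_i$ on $A_i$. Lemma 7(a) gives $G_{1,A_i}\sim G_{2,A_i}$. Hence this construction is well defined, and the law of $z'$ is absolutely continuous with respect to $G_2^{\otimes n}$. By (3), almost surely $\bar z'\notin E$.

The conditional law of $z_i'$ is Gaussian. Its mean is a continuous extension of $z_i|_{A_i}$, and its Cameron–Martin space consists of the elements of $H^s|_{\mathbf C}$ that vanish on $A_i$. These elements are uniformly dense among the continuous functions vanishing on $A_i$. Thus $z_i$ belongs to the support of the conditional law.

Now let $z\in\mathcal A$. With positive conditional probability, every $z'_i$ is so close to $z_i$ that $z'_i<\bar z$ outside $A_i$. On $A_i$ we have $z'_i=z_i$. At each point $x$, the value $\bar z(x)$ is attained by an index $i$ with $x\in A_i$. Therefore $\bar z'=\bar z\in E$ with positive conditional probability. It follows that $G_1^{\otimes n}(\mathcal A)=0$, which proves the first half of (2).

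**Step 3. The singular part.** Let $S_0$ be a countable dense subset of $S^*$. For $(x,y)\in S_0$, choose disjoint compact neighbourhoods $A_n$ and $A'_n$ shrinking to $x$ and $y$. By Lemma 7(b) and (c), there is a set $E_n^{x,y}\subset C(A_n\cup A_n')$ that is full for $G_{1,A_n\cup A'_n}$ and null for both $G_{2,A_n\cup A'_n}$ and $G_{2,A_n}\otimes G_{2,A'_n}$. Let $E$ be the set of paths for which there is a pair $(x,y)\in S_0$ such that the restriction to $A_n\cup A_n'$ lies in $E_n^{x,y}$ for all large $n$.

In model 2, Lemma 8(c) shows that each of $x$ and $y$ almost surely has a neighbourhood inside one cell. For large $n$, the restriction of $M_2$ to $A_n\cup A'_n$ therefore comes from a single storm, or from one storm on $A_n$ and another on $A_n'$. In both cases it lies outside $E_n^{x,y}$. So $P_2(E)=0$.

In model 1, Lemma 8(c) shows that almost surely on $\mathcal E(S^*)$, one storm is strictly the largest at both points of some pair in $S^*$. By continuity, the pair may be taken in $S_0$, and then $M_1\in E$. This proves the second half of (2).

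If $\gamma_2$ is smooth away from the origin, then $\operatorname{Sing}(\gamma_2)$ lies in the diagonal, which $S$ misses. The equality $S=S^*$ then follows from the general inclusion
$$S\subset\operatorname{Sing}(\gamma_1)\cup\operatorname{Sing}(\gamma_2).\tag{4}$$

**Step 4. Conclusion.** We need two events of positive probability. First, by Lemma 8(a) with $n=1$, a single cell covers $\mathbf C$ with positive probability.

Second, let $x_1,\dots,x_n$ be an $\varepsilon$-net of $\mathbf C$. If each $z_i$ is uniformly within $\varepsilon$ of $-\|\cdot-x_i\|$, then $\{z_i=\bar z\}$ lies within $3\varepsilon$ of $x_i$. Since $G_\gamma$ has full support, Lemma 8(a) shows that with positive probability all cells have diameter at most $6\varepsilon$.

If the Gaussian laws are equivalent on some cube, the compact set $S$ misses the diagonal. Then $\mathcal E(S)^c$ has positive probability, and by Step 2 the laws $P_1$ and $P_2$ are not orthogonal. Together with Step 1, this proves (ii) and (iii).

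If $G_1\sim G_2$, then $P_1\sim P_2$ by Lemma 8(a). Conversely, suppose that $P_1\sim P_2$ and $G_1\perp G_2$. Then (iii) applies, and $S\ne\varnothing$ by Lemma 7(a). By (4), after exchanging the models if necessary, $S^*\ne\varnothing$. The event $\mathcal E(S^*)$ occurs whenever one cell covers $\mathbf C$. So $P_1$ has a non-zero singular part, which is a contradiction. $\square$

### A.2 Proof of Theorem 2

**Step 1. Proof of (i).** The function $\sigma^2R/3-\gamma_R$ is proportional to the self-convolution of the indicator of a ball of diameter $R$ in $\mathbb R^3$, restricted to a plane. Its spectral density is thus proportional to
$$\int_{\|\omega\|}^\infty\frac{\{\sin(Rt/2)-(Rt/2)\cos(Rt/2)\}^2}{t^6}\,\frac{t}{\sqrt{t^2-\|\omega\|^2}}\,dt .$$
The first factor is $O(t^{-4})$, which gives an upper bound $C\|\omega\|^{-3}$. The second factor is at least $1$, which gives a lower bound $c\|\omega\|^{-3}$ for large $\|\omega\|$. Hence $\gamma_R$ is regular with $s=3/2$, as is $\gamma_\infty$.

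Near the origin, $\gamma_R-\gamma_\infty$ is a multiple of $\|h\|^3$, which is locally in $H^3$. Elsewhere it is smooth, except on the circle $\|h\|=R$. Its second radial derivative jumps across that circle, so it is not in $H^3$ near any point of it. Since $R<1$, any pair at distance $R$ can be moved into the open square by an arbitrarily small translation. Lemma 7(d) gives
$$\operatorname{Sing}(\gamma_R-\gamma_\infty)=\{(x,y)\in\mathbf C^2:\|x-y\|=R\}.$$
Assertion (i) follows from Lemma 7(a), Theorem 1 and Step 4 of its proof.

**Step 2. Proof of (iii).** The singular pairs of $\gamma_R-\gamma_{R'}$ are at distance $R$ or $R'$. On $\mathcal E_R^c$, compactness shows that $\mathcal E_{R'}^c$ also occurs for some rational $R'\in(0,1)$. By (2), the measure $\mathbb P_R\{M\in\cdot\,,\mathcal E_R^c\}$ is therefore absolutely continuous with respect to a fixed mixture $\bar P$, with positive weights, of the laws $P_{\gamma_{R'}}$ for rational $R'$.

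If the probability in (iii) is positive, then $R$ is an atom of the law of $\widetilde R$ under $\bar P$. There are countably many atoms.

**Step 3. A statistic for the jump.** Fix $\Psi\in C_c^\infty(\mathbb R)$ with $\Psi(0)=1$. Let $k_{n,r}(h)$ be the third derivative of $t\mapsto\Psi(2^n(t-r))$ at $t=\|h\|$. For each open rational square $B\subset\mathbf C$, fix a smooth function $\chi_B$ that is positive on $B$ and zero elsewhere. For two such squares with disjoint closures, and $r\in(0,1)$, put
$$T_n^{B,B'}(r;Y)=\iint K_{n,r}(x,y)\,Y(x)Y(y)\,dx\,dy,\qquad K_{n,r}(x,y)=\chi_B(x)\chi_{B'}(y)\,k_{n,r}(x-y).$$
For large $n$ this vanishes unless $r$ exceeds half the distance between the squares. For such $r$, three integrations by parts in the radial variable give $\|k_{n,r}\|_{H^{-3}}\le C2^{-n/2}$. Formula (8) below, with $t=-3/2$, then yields
$$\|K_{n,r}\|_{H^{-3/2}\otimes H^{-3/2}}\le C2^{-n/2}\qquad\text{uniformly in }r.\tag{5}$$

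Let $Y$ have either the joint law $G_{\gamma_R,\bar B\cup\bar B'}$ or the product law $G_{\gamma_R,\bar B}\otimes G_{\gamma_R,\bar B'}$. By Lemma 6 and (5), $\operatorname{Var}T_n(r)\le C2^{-n}$. The variable $T_n(r)-\mathbb ET_n(r)$ belongs to the second Wiener chaos, so
$$\mathbb P\{|T_n(r)-\mathbb ET_n(r)|>\varepsilon\}\le C\exp(-c\,\varepsilon2^{n/2}).$$
Moreover, $r\mapsto T_n(r)$ is Lipschitz with constant $C2^{4n}\|Y\|_\infty^2$. A union bound over a grid of mesh $2^{-5n}$ and the Borel–Cantelli lemma give $\sup_r|T_n(r)-\mathbb ET_n(r)|\to0$ almost surely.

Under the product law, $\mathbb ET_n(r)=0$. Under the joint law, the covariance is $1+\gamma_R(x)+\gamma_R(y)-\gamma_R(x-y)$. Its first three terms are restrictions of elements of $\mathcal T$, so they contribute $o(1)$ by (5). In polar coordinates, the last term contributes
$$-\int\frac{d^3}{dt^3}\big[\Psi(2^n(t-r))\big]\,\gamma_R(t)\,\Omega(t)\,dt,\qquad \Omega(t)=t\int_{\mathbb S^1}\!\int\chi_B(y+te)\chi_{B'}(y)\,dy\,de .$$
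The function $\gamma_R\Omega$ is $C^1$ and piecewise smooth. Its second derivative jumps only at $R$, by $\sigma^2\Omega(R)/R$. Three integrations by parts show that this contribution tends to $\mathbb I\{r=R\}\,\sigma^2\Omega(R)/R$.

Say that $(B,B')$ *spans* $r$ if $\|x-y\|=r$ for some $x\in B$ and $y\in B'$. In that case $\Omega(r)>0$. We have shown that, $\mathbb P_R$-almost surely, the following holds for all $r$ and all $(B,B')$ spanning $r$:
$$\text{if }\bar B\subset C_i\text{ and }\bar B'\subset C_j,\text{ then }\ T_n^{B,B'}(r;M)\not\to0\iff i=j\text{ and }r=R.\tag{6}$$

**Step 4. Proof of (ii).** Call $r\in(0,1)$ *detected* if there is a pair $(A,A')$ of open rational squares in $\mathbf C$, with disjoint closures and spanning $r$, such that $T_n^{B,B'}(r;M)\not\to0$ for all rational squares $B\subset A$ and $B'\subset A'$ that span $r$. Let $\widehat R$ be the infimum of the detected values, with $\inf\varnothing=\infty$. Detection is a Borel condition on $(M,r)$, so $\widehat R$ is universally measurable.

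Suppose that $r$ is detected by $(A,A')$. By Lemma 8(c) and Fubini's theorem, the points at which two storms attain the maximum form a Lebesgue-null set. After a small translation, we can therefore find $x\in A$ and $y\in A'$ at distance $r$, each with a neighbourhood inside one cell. Applying (6) to small squares around these points shows that $r=R$ and that $\mathcal E_R$ occurs.

Conversely, on $\mathcal E_R$, Lemma 8(c) provides two squares inside one cell that span $R$. By (6), they detect $R$. $\square$

### A.3 Proof of Theorem 3

Suppose that the conditions hold. By Lemma 8(b) and Theorem 1(i), the law of $pM_2+c$ is equivalent to $P_{p^2\gamma_2}$, and hence to $P_{\gamma_1}$. Applying $g_1$ proves sufficiency.

Conversely, suppose that the laws are equivalent. Their margins at the origin are then equivalent, so $g_1(\mathbb R)=g_2(\mathbb R)$. Thus $\psi=g_1^{-1}\circ g_2$ is an increasing homeomorphism of $\mathbb R$, and $\psi(M_2)$ and $M_1$ have equivalent laws.

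Choose $h_k\to0$ such that Lemma 9 applies to both models and $\gamma_2(h_k)/\gamma_1(h_k)\to\lambda\in[0,\infty]$. Exchanging the models if necessary, we may assume that $\lambda<\infty$. Define, when the limit exists,
$$V(Y)=\lim_{n\to\infty}\frac1n\sum_{k\le n}\frac{(Y(h_k)-Y(0))^2}{2\gamma_1(h_k)} .$$
The monotone function $\psi$ has a finite derivative almost everywhere, and $M_2(0)$ has a positive density. By Lemma 9, almost surely
$$V(M_1)=1,\qquad V(\psi(M_2))=\lambda\,\psi'(M_2(0))^2 .$$
Equivalence forces $\lambda>0$ and $\psi'=p:=\lambda^{-1/2}$ almost everywhere. The same argument with the models exchanged gives $(\psi^{-1})'=1/p$ almost everywhere.

The increments of an increasing function dominate the integral of its derivative. Applied to $\psi$ and to $\psi^{-1}$, this gives $\psi(t)-\psi(t')=p(t-t')$. So $\psi(t)=pt+c$. Lemma 8(b) now shows that $P_{\gamma_1}\sim P_{p^2\gamma_2}$, and Theorem 1(i) completes the proof. $\square$

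### A.4 Proof of Theorem 4

For each $x$, the function $u\mapsto g(x,\sigma u)$ solves $y'=a(x)+b(x)y$ with $y(0)=\mu(x)$. It maps $\mathbb R$ onto the interval $\{y:a(x)+b(x)y>0\}$.

Suppose that the two models share $(\alpha,a,b)$. The two solutions are then translates of each other:
$$g_2(x,\sigma_2u)=g_1\big(x,\sigma_1u+\sigma_1c(x)\big),\qquad c(x)=\int_{\mu_1(x)}^{\mu_2(x)}\frac{dy}{a(x)+b(x)y}.$$
The function $c$ is of class $C^2$, and $s=1+\alpha/2<2$, so $c\in H^s|_{\mathbf C}$. By Lemma 8(b), the law of $(\sigma_1/\sigma_2)M_2+\sigma_1c$ is equivalent to that of $M_1$. Applying $g_1$ gives the equivalence of the two models.

Otherwise, label the models so that $\alpha_1\le\alpha_2$. By continuity, there is a point $x$ of the open square at which the triples $(\alpha_j,a_j(x),b_j(x))$ differ. In model $j$,
$$X(x+h)-X(x)=\Big(\frac{a_j(x)+b_j(x)X(x)}{\sigma_j}+o(1)\Big)\big(M(x+h)-M(x)\big)+O(\|h\|).$$
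Take a sequence $h_k$ for which Lemma 9 applies to both models. Almost surely in model $j$,
$$\Big(\frac1n\sum_{k\le n}\frac{(X(x+h_k)-X(x))^2}{\|h_k\|^{\alpha_1}}\Big)^{1/2}\longrightarrow\big(a_j(x)+b_j(x)X(x)\big)\,\mathbb I\{\alpha_j=\alpha_1\}.$$
Consider the event that this limit is positive and equal to $a_1(x)+b_1(x)X(x)$. It has probability one in model 1. It has probability zero in model 2, because $X(x)$ has no atom. $\square$

### A.5 Proof of Theorem 5

We abbreviate $Q_B(\phi_\vartheta(X))$ to $Q_B(\vartheta)$.

**Step 1. The criterion at the true angle.** Let $J_0$ be the least $J\ge2$ such that $M=Z_1$ on the ball of radius $2^{1-J}$ about the origin. It is almost surely finite. Put $c_N=(\varrho^2\sigma^2q_N)^{-1}$, with $q_N$ as in Lemma 10. For large $N$ and all $B\subset B_{J_0}$,
$$c_NQ_B(\vartheta_0)=Q_B(Z_1/\sigma)/q_N .$$
The increments of $Z_1/\sigma$ have a law that is absolutely continuous with respect to that of the field in Lemma 10, with a density that does not depend on $N$. Bounds in probability therefore carry over from that field.

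The sum of $|B|^{3/2}$ over all dyadic squares in $B_2$ is finite, so Lemma 10 gives $D_N(\vartheta_0,c_N,J_0)=O_{\mathbb P}(1)$. Hence $D_N(\widehat\vartheta_N,\widehat c,\widehat J)=O_{\mathbb P}(1)$, and in particular $\widehat J=O_{\mathbb P}(1)$.

Discarding an event of arbitrarily small probability, we may assume that $\widehat J\vee J_0\le J$ for a fixed $J$. Then every fixed dyadic square $B\subset B_J$ satisfies
$$c_NQ_B(\vartheta_0)=1+O_{\mathbb P}(N^{-1/2}),\qquad \widehat c\,Q_B(\widehat\vartheta_N)=1+O_{\mathbb P}(N^{-1/2}).\tag{7}$$

**Step 2. Two squares at different levels.** The field $X$ is continuous and almost surely not constant on $B_J$. There are therefore dyadic squares $B,B'\subset B_J$ and rationals $y_0<\dots<y_5$ such that
$$\min_{\mathbf C}X<y_0,\qquad X(B)\subset[y_1,y_2],\qquad X(B')\subset[y_3,y_4],\qquad y_5<\max_{\mathbf C}X .$$
There are countably many choices, so it suffices to work on the event that a fixed choice has these properties.

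With probability tending to one, the range of the observed values contains $[y_0,y_5]$. Since $v_\vartheta(y)=\sqrt{1+y^2}\cos(\vartheta-\arctan y)$, all admissible angles then lie in
$$I=[\arctan y_5-\pi/2,\ \arctan y_0+\pi/2].$$
Uniformly in $\vartheta\in I$, the function $v_\vartheta$ is bounded below by a positive constant on a neighbourhood of $[y_1,y_4]$. For $y,y'$ in this neighbourhood, write
$$\big(\phi_\vartheta(y')-\phi_\vartheta(y)\big)^2=r_\vartheta(y,y')\,\big(\phi_{\vartheta_0}(y')-\phi_{\vartheta_0}(y)\big)^2 .$$
The functions $r_\vartheta$ and $\partial_\vartheta r_\vartheta$ are jointly continuous, and $r_\vartheta(y,y)=v_{\vartheta_0}(y)^2/v_\vartheta(y)^2$.

Divide $B$ into small dyadic squares, and freeze the arguments of $r_\vartheta$ and $\partial_\vartheta r_\vartheta$ on each. The error is at most a modulus of continuity times $c_NQ_B(\vartheta_0)$ computed with $|w|$ in place of $w$. The latter quantity is $O_{\mathbb P}(1)$ by Lemma 10. Applying (7) on each small square, we obtain
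$$c_NQ_B(\vartheta)\longrightarrow\Psi_B(\vartheta):=\frac1{|B|}\int_B\frac{v_{\vartheta_0}(X(x))^2}{v_\vartheta(X(x))^2}\,dx\qquad\text{in }C^1(I),\text{ in probability.}$$
The same holds for $B'$.

**Step 3. Proof of (i).** The derivative of $\log\Psi_B$ is a weighted mean of $2\tan(\vartheta-\arctan X(x))$ over $B$. Since $\tan'\ge1$, the derivative of $\log(\Psi_B/\Psi_{B'})$ is at least $2\delta$, where $\delta=\arctan y_3-\arctan y_2>0$.

With probability tending to one, $L_N=\log(Q_B/Q_{B'})$ is therefore defined on $I$ and has derivative at least $\delta$ there. By (7), both $L_N(\vartheta_0)$ and $L_N(\widehat\vartheta_N)$ are $O_{\mathbb P}(N^{-1/2})$. This proves (i).

**Step 4. Proof of (ii).** Fix $\varepsilon>0$. Choose $n$ and $K$ such that, with probability at least $1-\varepsilon$, we have $M=\max_{i\le n}Z_i$ and $|M|\le K$ on $\mathbf C$.

For large $N$, a smooth cut-off of $g_\theta^{-1}\circ g_{\theta_N}-\mathrm{id}$ gives an increasing diffeomorphism $\psi_N=\mathrm{id}+u_N$ of $\mathbb R$ such that
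$$g_{\theta_N}=g_\theta\circ\psi_N\ \text{ on }[-K,K],\qquad \|u_N\|_{C^5}=o(N^{-1/2}).$$
The map $\psi_N$ commutes with maxima, and $\Pi_N$ has at most $2N$ points with probability tending to one. It therefore suffices to show that the laws of $(Z_i)_{i\le n}$ and $(\psi_N(Z_i))_{i\le n}$, restricted to any set of at most $2N$ sites, become close in total variation, uniformly over such sets.

Let $\Gamma$ be the Gaussian law of Lemma 11. The law of $(Z_i)_{i\le n}$ has a density with respect to $\Gamma^{\otimes n}$. Approximate this density within $\varepsilon$ in $L^1$ by a bounded, uniformly continuous function $f$ of finitely many coordinates. Add the corresponding sites to the design, and call the resulting set $A$. Let $\Gamma_A$ be the marginal of $\Gamma$ on $A$. The distance to be bounded is at most
$$2\varepsilon+\|f\circ\psi_N^{-1}-f\|_\infty+n\,\|f\|_\infty\,\|(\psi_N)_*\Gamma_A-\Gamma_A\|_{1},$$
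where $\|\cdot\|_1$ is the total variation norm. The second term tends to zero by uniform continuity. The third tends to zero by Lemma 11. Since $\varepsilon$ is arbitrary, the first assertion of (ii) follows.

Finally, $\vartheta_0$ is a smooth function of $(\mu,\tau,\xi)$ with non-zero gradient. Given $r_N$ with $r_N/\sqrt N\to\infty$, we can thus choose $\theta_N$ as in (ii) with $r_N|\vartheta_0(\theta_N)-\vartheta_0(\theta)|\to\infty$. An estimator with rate $r_N$ under both $\theta$ and $\theta_N$ would separate the two laws, which is impossible. $\square$

## B Technical lemmas

### B.1 Gaussian laws

Lemmas 6 and 7 are classical in substance [11, 21, 22]. We prove them in the form that we need.

**Lemma 6.** *Let $\gamma$ be regular with exponent $s$. The Cameron–Martin space of $G_{\gamma,A}$ is $H^s|_A$, with an equivalent norm, and it contains $\gamma|_A$. In particular, $G_\gamma$ has full support and $\Lambda_\gamma\sim G_\gamma$.*

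**Proof.** It suffices to take $A=\mathbf C$. The Cameron–Martin space consists of the real functions
$$c+\int(e^{i\omega\cdot x}-1)\varphi(\omega)\,F(d\omega),\qquad c\in\mathbb R,\ \varphi\in L^2(F).$$
Split the integral at the ball $O$ that appears in the definition of regularity. The inner part is smooth, and the outer part is a constant plus an element of $H^s$. So the space is contained in $H^s|_{\mathbf C}$. The same splitting shows that $\gamma\in H^s|_{\mathbf C}$.

Conversely, the space contains the restriction of every $u\in H^s$ whose Fourier transform vanishes on $O$. This restriction map is onto $H^s|_{\mathbf C}$ provided its adjoint is bounded below. The adjoint acts on a closed space of distributions $m\in H^{-s}$ supported in $\mathbf C$, and sends $m$ to $\hat m\,\mathbb I_{O^c}$.

The adjoint is injective because $\hat m$ is entire. It differs from an isometry by $m\mapsto\hat m\,\mathbb I_O$, which is compact by the Arzelà–Ascoli theorem. It is therefore bounded below. The two norms are equivalent by the closed graph theorem.

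Finally, $\Lambda_\gamma$ is equivalent to the law of $\zeta+W-\gamma$, which is a Cameron–Martin shift of $G_\gamma$. $\square$

**Lemma 7.** *Let $\gamma_1,\gamma_2$ be regular with the same exponent $s$, let $S=\operatorname{Sing}(\gamma_1-\gamma_2)$, and let $A,A'\subset\mathbf C$ be compact.*

*(a) If $A\times A$ misses $S$, then $G_{1,A}\sim G_{2,A}$.*

*(b) If $\operatorname{int}A\times\operatorname{int}A$ meets $S$, then $G_{1,A}\perp G_{2,A}$.*

*(c) If $A\cap A'=\varnothing$ and $\operatorname{int}A\times\operatorname{int}A'$ meets $\operatorname{Sing}(\gamma_1)$, then $G_{1,A\cup A'}\perp G_{2,A}\otimes G_{2,A'}$.*

*(d) If $\Delta$ is continuous and of class $H^{2s}$ near $x-y$, then $(x,y)\notin\operatorname{Sing}(\Delta)$. The converse holds when $x$ and $y$ lie in the open cube.*

**Proof.** The covariance of $G_{j,A}$ is $1+\gamma_j(x)+\gamma_j(y)-\gamma_j(x-y)$. By Lemma 6, its first three terms belong to $\mathcal T|_{A\times A}$, which is the tensor square of the Cameron–Martin space. So $G_{1,A}\sim G_{2,A}$ if and only if $(\gamma_1-\gamma_2)(x-y)$ belongs to $\mathcal T|_{A\times A}$. This gives (b).

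Peetre's inequality shows that $\mathcal T$ is stable under multiplication by $C_c^\infty(\mathbb R^{2d})$. A partition of unity then gives (a).

In (c), the covariance of the product law vanishes on $A\times A'$. Equivalence would thus force $\gamma_1(x-y)\in\mathcal T|_{A\times A'}$, contrary to the hypothesis.

For (d), let $\chi\in C_c^\infty(\mathbb R^d)$ be non-zero. The Fourier transform of $k(x-y)\chi(y)$ is $\hat k(\omega)\hat\chi(\omega+\omega')$. Integrating first in $\omega'$ and using Peetre's inequality, we get, for every real $t$,
$$\|k(x-y)\chi(y)\|_{H^t\otimes H^t}\asymp\|k\|_{H^{2t}}.\tag{8}$$
Both directions of (d) follow by taking $t=s$, with $\chi$ a cut-off near $y$, and with $k$ equal to $\Delta$ times a cut-off near $x-y$. $\square$

### B.2 Envelopes of Poisson processes

Call a tuple of distinct points of a point process on $C(\mathbf C)$ *dominant* if every other point lies strictly below the maximum of the tuple, everywhere on $\mathbf C$.

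**Lemma 8.** *(a) Consider a Poisson process on $C(\mathbf C)$ whose intensity $\Lambda$ is infinite, satisfies $\Lambda\{\max z\ge t\}<\infty$ for all $t$, and is equivalent to a probability measure $G$. A Borel set $\mathcal A\subset C(\mathbf C)^n$ contains a dominant tuple with positive probability if and only if $G^{\otimes n}(\mathcal A)>0$. A Borel set $E$ is null for the law of the envelope if and only if $G^{\otimes n}\{\bar z\in E\}=0$ for all $n$.*

*(b) Let $\gamma$ be regular, $p>0$ and $c\in H^s|_{\mathbf C}$. The law of $pM+c$ is equivalent to $P_{p^2\gamma}$.*

*(c) Let $S\subset\mathbf C^2$ be closed. Almost surely on $\mathcal E(S)$, one storm is strictly the largest at both points of some pair in $S$. In particular, at any fixed point, one storm is almost surely strictly the largest.*

**Proof.** (a) By the multivariate Mecke formula [14], the expected number of dominant tuples in $\mathcal A$ is
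$$\int_{\mathcal A}\exp\big(-\Lambda\{y:\ y(x)\ge\bar z(x)\text{ for some }x\}\big)\,\Lambda^{\otimes n}(dz).$$
The integrand is positive, which gives the first claim. The finitely many points that touch the envelope form a dominant tuple, and the maximum of any dominant tuple is the envelope. This gives the second claim.

(b) The functions $pZ_i+c$ form a Poisson process whose intensity is equivalent to the law of $p\zeta+pW+c$. By Lemma 6, this law is equivalent to $G_{p^2\gamma}$. Now use (1) and (a).

(c) We may assume that $S\neq\varnothing$. For continuous functions $z$ and $y$, put
$$m(z,y)=\max_{(x,x')\in S}\min\{z(x)-y(x),\ z(x')-y(x')\}.$$
The event $\mathcal E(S)$ occurs exactly when $m(Z_i,\max_{j\ne i}Z_j)\ge0$ for some $i$. Given $z$ and $y$, the equation $m(u+z,y)=0$ holds for only one real $u$. By the Mecke formula, almost surely no storm gives equality. The last claim is the case $S=\{(x,x)\}$. $\square$

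**Lemma 9.** *Given finitely many rough regular variograms, every sequence of non-zero vectors tending to $0$ has a subsequence $(h_k)$ with the following property. For each of these variograms and each $x$ in the open cube, almost surely*
$$\frac1n\sum_{k\le n}t_k\,\frac{(M(x+h_k)-M(x))^2}{2\gamma(h_k)}\longrightarrow t\qquad\text{for every real sequence }t_k\to t.$$
*The finitely many terms with $x+h_k\notin\mathbf C$ are omitted.*

**Proof.** By roughness, the unit vectors $(e^{i\omega\cdot h}-1)/\sqrt{2\gamma(h)}$ of $L^2(F)$ have vanishing norm on each bounded set as $h\to0$. They thus tend weakly to zero. We can therefore extract a subsequence along which $|\operatorname{Corr}(W(h_j),W(h_k))|\le2^{-k}$ for $j<k$, for each of the variograms.

With $W$ in place of $M$ and $t_k=1$, the average has mean $1$ and variance $O(1/n)$. It converges almost surely along the squares, and then along all $n$, because its terms are non-negative. The same holds for every storm, and $M$ coincides with one storm near $x$. The Toeplitz lemma allows general weights $t_k$. $\square$

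### B.3 Bounds used for the endpoint

**Lemma 10.** *Let $d=2$, let $W$ have semi-variogram $\|h\|^\alpha/2$, and put*
$$q_N=N^{-\alpha/2}\,\frac{2\pi(16-2^{2+\alpha})}{2+\alpha}>0 .$$
*For $N\ge64$ and every square $B\subset[0,1/4]^2$,*
$$\mathbb E\,Q_B(W)=q_N,\qquad\operatorname{Var}Q_B(W)\le\frac{C_\alpha\,q_N^2}{N|B|}.$$
*With $|w|$ in place of $w$, the mean is at most $C_\alpha q_N$.*

**Proof.** The means follow from the Mecke formula. Given $W$, the statistic is a Poisson $U$-statistic $\sum_{x\ne y}f(x,y)$. With $\tilde f(x,y)=f(x,y)+f(y,x)$, its conditional variance is
$$N^3\int\Big(\int\tilde f\,dy\Big)^2dx+\frac{N^2}2\iint\tilde f^2\le CN^2\iint f^2 .$$
The inequality follows from Cauchy–Schwarz, since $\tilde f(x,\cdot)$ is supported on a set of area at most $4\pi/N$. The expectation of the right side is at most $CN^{-\alpha}/(N|B|)$.

The conditional mean is the average over $B$ of the stationary field $\int w(u)(W(x+u/\sqrt N)-W(x))^2du$. The covariance of this field at lag $z/\sqrt N$ is $N^{-\alpha}\kappa(z)$, where
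$$\kappa(z)=2\iint w(u)w(u')\,c_z(u,u')^2\,du\,du',$$
$$2c_z(u,u')=\|z+u\|^\alpha+\|z-u'\|^\alpha-\|z+u-u'\|^\alpha-\|z\|^\alpha .$$

The function $\kappa$ is bounded. For $\|z\|\ge8$, the derivatives of $c_z$ of order $j\ge0$ in $u$ are $O(\|z\|^{\alpha-1-j})$. So the fourth derivatives of $c_z^2$ in $u$ are $O(\|z\|^{2\alpha-6})$.

Since $c_z(0,u')=0$, the cubic Taylor polynomial of $c_z^2$ at $u=0$ has only terms of degrees two and three. These integrate to zero against $w$, because $w$ is radial and $\int w(u)\|u\|^2du=0$. Hence $|\kappa(z)|\le C(1+\|z\|)^{2\alpha-6}$, which is integrable for $\alpha<2$. The variance of the conditional mean is thus also at most $CN^{-\alpha}/(N|B|)$. $\square$

**Lemma 11.** *Let $d=2$ and $\gamma(h)=\sigma^2\|h\|^\alpha/2$. There is a centered stationary Gaussian law $\Gamma\sim G_\gamma$ on $C(\mathbf C)$ with the following property. For every finite $A\subset\mathbf C$ and every $\psi=\mathrm{id}+u$ with $\|u\|_{C^5}\le1/2$,*
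$$\|\psi_*\Gamma_A-\Gamma_A\|_1\le C\,(\#A)^{1/2}\,\|u\|_{C^5},$$
*where $\psi$ acts on each coordinate.*

**Proof.** The spectral density of $\gamma$ is $c\|\omega\|^{-2s}$, with $2s=2+\alpha$. Let $\Gamma$ have the covariance $k$ with spectral density $c(1+\|\omega\|^2)^{-s}$. Its Cameron–Martin space is $H^s|_{\mathbf C}$. The two densities differ by $O(\|\omega\|^{-2s-2})$ at infinity, so $\gamma+k$ is locally in $H^{2s}$. As in Lemma 7, it follows that $\Gamma\sim G_\gamma$.

Let $Y$ have law $\Gamma_A$ and covariance matrix $\Sigma$. The vector $\psi^{-1}(Y)$ has density $p(\psi(y))\prod_x\psi'(y_x)$, where $p$ is the density of $Y$. Gaussian integration by parts gives $\mathbb E[Y^\top\Sigma^{-1}u(Y)]=\sum_x\mathbb E\,u'(Y_x)$. The Kullback–Leibler divergence is therefore
$$\mathrm{KL}\big(Y\,\|\,\psi^{-1}(Y)\big)=\tfrac12\,\mathbb E\big[u(Y)^\top\Sigma^{-1}u(Y)\big]+\sum_{x\in A}\mathbb E\big[u'(Y_x)-\log(1+u'(Y_x))\big].$$
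The last sum is at most $\#A\,\|u'\|_\infty^2$.

Let $\beta_q$ be the orthonormal Hermite coefficients of $u$ under the law of $Y_x$. Let $\rho=k/k(0)$, and let $f_0$ be its spectral density, which is a probability density. Then
$$\mathbb E[u(Y_x)u(Y_y)]=\sum_{q\ge0}\beta_q^2\,\rho(x-y)^q,\qquad\sum_{q\ge0}(1+q)^5\beta_q^2\le C\|u\|_{C^5}^2 .$$
Among $q\ge1$ vectors with sum $\omega$, one has norm at least $\|\omega\|/q$. Since $f_0$ is radially decreasing,
$$f_0^{*q}(\omega)\le q\,f_0(\omega/q)\le q^{1+2s}f_0(\omega)\le q^5f_0(\omega).$$
So the matrix $(\rho(x-y)^q)_{x,y\in A}$ is at most $q^5\Sigma/k(0)$ in the positive semi-definite order. For $q=0$, the quantity $\mathbf 1^\top\Sigma^{-1}\mathbf 1$ is bounded by the squared Cameron–Martin norm of the constant function $1$.

Consequently $\mathbb E[u(Y)^\top\Sigma^{-1}u(Y)]\le C\,\#A\,\|u\|_{C^5}^2$. The lemma follows from Pinsker's inequality, since the bijection $\psi$ preserves total variation distance. $\square$
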